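\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.35in]{geometry}

\newcommand{\calF}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\conv}{conv}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{Complexity and Statistical Risk of Deep Nets Using Folding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A ReLU is the average of the identity and the absolute value. Inside a supremum of randomly signed sums, an absolute value does no worse than sort the two outcomes of a sign. These two facts give a short, self-contained proof of the risk bound of Barron and Klusowski for least squares over ReLU networks of total path variation $V$. The proof needs neither the Ledoux--Talagrand inequality for convex functions of suprema nor Gaussian comparison. It gives their bound with the depth $L$ replaced by $L/2$, for any symmetric noise of finite variance. A separate argument, which adds Gaussian isoperimetry, reduces the dependence on depth from $\sqrt L$ to $\sqrt{\log L}$.
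\end{abstract}

\section{Introduction}

Consider regression with independent, identically distributed pairs $(X_i,Y_i)$, $i=1,\ldots,n$, where $X_i$ has an arbitrary law $P_X$ on $[-1,1]^d$ and $Y_i=f^*(X_i)+\varepsilon_i$. The target $f^*$ is a ReLU network of depth $L$ and total path variation at most $V$, with values in $[-B,B]$. Let $\hat f$ be the least squares fit among all such networks, of any width, and let $\|\cdot\|$ be the norm of $L_2(P_X)$. For Gaussian noise of variance $\sigma^2$, the main theorem of Barron and Klusowski \cite[Theorem 2]{BK} is
\begin{equation}\label{eq:BK}
E\|\hat f-f^*\|^2\le 2V(\sigma+4B)\sqrt{\frac{2(L\log 2+\log(2d))}{n}}.
\end{equation}

Their proof follows Golowich, Rakhlin and Shamir \cite{GRS} in removing one layer at a time from an exponential moment of a supremum. The hard step is to remove the activation function from inside the exponential. For random signs this is done by the contraction inequality for convex functions of suprema \cite[equation (4.20)]{LT}, whose proof there is an analysis of four cases. For Gaussian noise \cite{BK} uses a comparison theorem of Vitale \cite{Vitale}, which can be avoided by conditioning on the magnitudes of the noise. The convex contraction inequality remains at the center of the later treatments known to us \cite{Gonon,NN,Jiao}.

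Here that step is replaced by the fact that the maximum and the minimum of two numbers are the same two numbers. Write $z_+=(z+|z|)/2$. The linear half needs no comparison at all. The other half is a fold of the line, and folding one coordinate turns two equally likely values of a supremum into their maximum and at most their minimum. So folding makes the supremum stochastically smaller. There are no cases to distinguish, convexity of the outer function plays no role, and all symmetric distributions are treated together. Since only the folded half pays for the signs of the weights, a layer costs a factor $\sqrt2$ instead of $2$.

The other ingredients are familiar, and we include their short proofs. Normalization of the weights is from \cite{NTS,BK}, and the exponential moment is from \cite{GRS}. Symmetrization and the removal of a Lipschitz loss from a plain expectation are textbook steps \cite[Chapter 26]{SSBD}; see also \cite{MZ}. Writing a maximum by means of an absolute value is a standard device \cite{MRT}, ordinarily followed by an appeal to contraction. Comparison inequalities for absolute values go back to Ledoux and Talagrand \cite{LT89}, and we claim no priority for the folding inequality itself. Its proof below is a compression argument of the kind used by Kleitman \cite{Kleitman}, and coordinate folds also appear in work on the Kneser--Poulsen problem \cite{BN}. Our contribution is to see that this elementary case suffices for all the hidden layers, and that it yields more than the general contraction inequality does.

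Section \ref{sec:deep} describes the networks, Section \ref{sec:complexity} bounds their complexity, and Section \ref{sec:risk} deduces a sharper form of \eqref{eq:BK}. The only outside tools are the inequalities of Jensen and Cauchy--Schwarz. Section \ref{sec:log} is not part of that proof. It uses the same folding lemma to obtain logarithmic dependence on depth, which to our knowledge is new.

\section{Deep Nets}\label{sec:deep}

A network of depth $0$ is a linear function $f(x)=\sum_{j=1}^d w_jx_j$, with variation $V(f)=\sum_j|w_j|$. A network of depth $\ell+1$ and its variation are given by finite sums
$$
f=\sum_k w_k\,(f_k)_+,\qquad V(f)=\sum_k|w_k|\,V(f_k),
$$
where the $f_k$ are networks of depth $\ell$. Expanding the recursion shows that $V(f)$ is the total path variation of \cite{BK}: each path from an input to the output contributes the absolute value of the product of its weights. As in \cite{BK}, offsets come from an input coordinate fixed at $1$, which passes through a ReLU unchanged.

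Fix any $1$-Lipschitz output function $\phi_{out}$, possibly the identity. Let $\calF_{L,V}$ consist of the functions $\phi_{out}\circ f$ with $f$ of depth $L$ and $V(f)\le V$, and let $\calF_{L,V,B}$ consist of those bounded by $B$ in absolute value. Our depth counts ReLU layers. The bounds increase with $L$, so they also hold when $L$ counts layers of weights.

Fix inputs $X_1,\ldots,X_n$ in $[-1,1]^d$. With $a_+$ and $|a|$ taken coordinatewise for $a\in\R^n$, define
$$
A_0=\conv\{\pm(X_{1,j},\ldots,X_{n,j}):1\le j\le d\},\qquad
A_{\ell+1}=\conv\{\pm a_+:a\in A_\ell\}.
$$
These are symmetric convex subsets of $[-1,1]^n$. The vector of values of a linear $f$ lies in $V(f)A_0$. If each $f_k$ has vector of values $V(f_k)a^{(k)}$ with $a^{(k)}\in A_\ell$, then $f=\sum_kw_k(f_k)_+$ has vector of values $\sum_kw_kV(f_k)\,a^{(k)}_+$, which lies in $V(f)A_{\ell+1}$. By induction we have the normalization of \cite{NTS,BK} in the following form.

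\begin{theorem}\label{thm:normal}
If $f$ has depth $L$ and $V(f)\le V$, then $(f(X_1),\ldots,f(X_n))\in VA_L$.
\end{theorem}

\section{Complexities Under Folding}\label{sec:complexity}

Let $\xi=(\xi_1,\ldots,\xi_n)$ have independent symmetric coordinates of finite variance. The complexity of a nonempty bounded set $A\subset\R^n$ is $C(A)=E\sup_{a\in A}\xi\cdot a$. Random signs give Rademacher complexity, and standard normals give Gaussian complexity.

\begin{lemma}[Folding Lemma]\label{lmm:fold}
For any nondecreasing $G\ge0$ and any bounded function $u$ on $A$,
$$
E\,G\Big(\sup_{a\in A}\{u(a)+\xi\cdot|a|\}\Big)\le E\,G\Big(\sup_{a\in A}\{u(a)+\xi\cdot a\}\Big).
$$
\end{lemma}

\begin{proof}
Remove the absolute values one coordinate at a time. At coordinate $i$, condition on $c=|\xi_i|$ and on the other $\xi_k$, and collect all the other terms into $v(a)$. Without the absolute value, the two equally likely values of the supremum are $s_\pm=\sup_a\{v(a)\pm ca_i\}$. With it, they are
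$$
\sup_a\{v(a)+c|a_i|\}=\max(s_+,s_-),\qquad
\sup_a\{v(a)-c|a_i|\}\le\min(s_+,s_-).
$$
Applying $G$ and adding gives at most $G(s_+)+G(s_-)$.
\end{proof}

\begin{corollary}[Complexity of the hidden layers]\label{cor:complexity}
With $\kappa=\sqrt{L\log2+2\log(2d)}$,
$$
C(A_L)\le\kappa\,E\|\xi\|_2 .
$$
\end{corollary}

\begin{proof}
Condition on all the $|\xi_i|$, so that $r=\|\xi\|_2$ is a constant, which we may assume positive. Let $S_\ell(\xi)=\sup_{a\in A_\ell}\xi\cdot a$ and $T_\ell(\xi)=\sup_{a\in A_\ell}\xi\cdot|a|$. Because $a_+=(a+|a|)/2$ and $A_\ell=-A_\ell$,
$$
S_{\ell+1}(\xi)=\sup_{a\in A_\ell}|\xi\cdot a_+|
\le\tfrac12S_\ell(\xi)+\tfrac12\max\{T_\ell(\xi),T_\ell(-\xi)\}.
$$
For $\lambda>0$ put $M_\ell=Ee^{\lambda S_\ell(\xi)}$. Cauchy--Schwarz and Lemma \ref{lmm:fold} give
$$
M_{\ell+1}^2\le M_\ell\,E\big[e^{\lambda T_\ell(\xi)}+e^{\lambda T_\ell(-\xi)}\big]\le2M_\ell^2 .
$$
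Summing over the $2d$ vectors that generate $A_0$ gives $M_0\le2d\prod_i\cosh(\lambda|\xi_i|)\le2d\,e^{\lambda^2r^2/2}$. Hence $M_L\le2^{L/2}M_0\le e^{(\kappa^2+\lambda^2r^2)/2}$. By Jensen's inequality $ES_L\le\lambda^{-1}\log M_L$, which is at most $\kappa r$ for $\lambda=\kappa/r$.
\end{proof}

The output function and the loss occur outside the exponential, where the usual short argument removes them.

\begin{lemma}[Output and loss]\label{lmm:output}
For any $1$-Lipschitz functions $\psi_1,\ldots,\psi_n$ on $\R$,
$$
E\sup_{f\in\calF_{L,V}}\sum_i\xi_i\,\psi_i(f(X_i))\le V\,C(A_L).
$$
\end{lemma}

\begin{proof}
Absorb $\phi_{out}$ into each $\psi_i$. By Theorem \ref{thm:normal}, the left side is at most $E\sup_{a\in VA_L}\sum_i\xi_i\psi_i(a_i)$. Remove the $\psi_i$ one at a time, with the conditioning and notation of Lemma \ref{lmm:fold}. With $\psi_i$ present, the two values of the supremum add up to
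$$
\sup_{a,b}\{v(a)+v(b)+c(\psi_i(a_i)-\psi_i(b_i))\}\le\sup_{a,b}\{v(a)+v(b)+c|a_i-b_i|\}.
$$
The right side equals $s_++s_-$, since $a$ and $b$ may be interchanged.
\end{proof}

\section{Statistical Risk}\label{sec:risk}

We return to the regression model of the introduction.

\begin{theorem}\label{thm:risk}
Let $f^*\in\calF_{L,V,B}$. Assume that $\varepsilon_i$ is symmetric given $X_i$ and that $E\varepsilon_i^2\le\sigma^2$. Let $\hat f$ be a least squares estimator over $\calF_{L,V,B}$, or any estimator in this class whose residual sum of squares is at most that of $f^*$. Then
\begin{equation}\label{eq:risk}
E\|\hat f-f^*\|^2\le2V(\sigma+4B)\sqrt{\frac{L\log2+2\log(2d)}{n}}.
\end{equation}
In particular \eqref{eq:BK} holds. If symmetry is weakened to $E[\varepsilon_i\mid X_i]=0$, then \eqref{eq:risk} holds with $\sqrt2\,\sigma$ in place of $\sigma$.
\end{theorem}

\begin{remark}
The last statement includes the extension of the rate to sub-Gaussian noise noted in \cite{BK}.
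\end{remark}

\begin{proof}
Let $g=f-f^*$, with $f$ ranging over $\calF_{L,V,B}$. These functions form a separable set in the uniform norm, so the suprema below are measurable. The assumption on $\hat g=\hat f-f^*$ reads $\sum_i\hat g(X_i)^2\le2\sum_i\varepsilon_i\hat g(X_i)$, and therefore
\begin{equation}\label{eq:basic}
n\|\hat g\|^2\le2\sup_g\sum_i\varepsilon_ig(X_i)+\sup_g\sum_i\big(\|g\|^2-g(X_i)^2\big).
\end{equation}
Given the inputs, apply Lemma \ref{lmm:output} and Corollary \ref{cor:complexity} with $\xi=\varepsilon$ and $\psi_i(z)=z-f^*(X_i)$. The first term of \eqref{eq:basic} has mean at most $2V\kappa\,E\|\varepsilon\|_2\le2\sigma V\kappa\sqrt n$.

For the second term, take independent copies $X_i'$ of the inputs and independent random signs $\xi_i$. By Jensen's inequality and the exchangeability of $X_i$ and $X_i'$, its mean is at most
$$
E\sup_g\sum_i\xi_i\big(g(X_i')^2-g(X_i)^2\big)\le2E\sup_g\sum_i\xi_i\,g(X_i)^2\le8BV\kappa\sqrt n .
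$$
The last step is Lemma \ref{lmm:output} and Corollary \ref{cor:complexity} again, because $g(X_i)^2=4B\,\psi_i(f(X_i))$ for the $1$-Lipschitz function $\psi_i(z)=\min\{(z-f^*(X_i))^2,4B^2\}/(4B)$. Adding the two bounds and dividing by $n$ gives \eqref{eq:risk}.

If the noise is only centered, let $\varepsilon'$ be an independent copy of $\varepsilon$ given the inputs. By Jensen's inequality, replacing $\varepsilon$ by $\varepsilon-\varepsilon'$ does not decrease the mean of the first term of \eqref{eq:basic}. The new noise is symmetric, with second moments at most $2\sigma^2$.
\end{proof}

\subsection{Logarithmic dependence on depth}\label{sec:log}

The proof of \eqref{eq:BK} is now complete, and we turn to a further consequence of folding. In Lemma \ref{lmm:fold} the function $G$ may be an indicator, so tail probabilities can be compared. This fails for general contractions, and even for the ReLU: with random signs and $a=(1,-1)$, we have $P\{\xi\cdot a_+>0\}=1/2$ but $P\{\xi\cdot a>0\}=1/4$.

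Tail comparison lets the costs of the layers add instead of multiply. The reason is that subtracting one nonnegative vector from another never exceeds the larger of their maximum norms, so only one of the two has to carry a norm term. Loss of norm is used in a different way by Shamir \cite{Shamir} to control depth under Frobenius and operator norm constraints. For one input variable, Nakhleh and Nowak \cite{NN} obtain bounds free of depth.

We use the Gaussian isoperimetric inequality \cite{Borell} in this form: if a standard normal vector falls in a closed set with probability at least $1/2$, then its Euclidean distance from that set exceeds $t>0$ with probability at most $P\{N(0,1)>t\}$.

\begin{theorem}\label{thm:log}
Let $L\ge1$ and $\tau=\sqrt{2\log(L(2d+1))}$. The Gaussian complexity of $A_L$ is at most $3\tau\sqrt n$, and its Rademacher complexity is at most $4\tau\sqrt n$. If the noise in Theorem \ref{thm:risk} is $N(0,\sigma^2)$ and independent of the inputs, then
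$$
E\|\hat f-f^*\|^2\le8V(\sigma+4B)\sqrt{\frac{2\log(L(2d+1))}{n}}.
$$
\end{theorem}

\begin{proof}
Write $|A|=\{|a|:a\in A\}$. Put $K_0=A_0$ and $K_{\ell+1}=\conv(K_0\cup|K_\ell|\cup-|K_\ell|)$. By induction these symmetric convex sets increase with $\ell$, and then $a_+=(a+|a|)/2$ gives $A_\ell\subset K_\ell$.

Take $\xi\sim N(0,I/n)$ and fix $t\ge\tau$. Let $\delta=P\{N(0,1)>t\}\le\frac12e^{-t^2/2}$, so that $L(2d+1)\delta\le1/2$. Define
$$
S(A,\xi)=\sup_{a\in A}\xi\cdot a,\qquad H(A,\xi)=\sup_{a\in A}\{\xi\cdot a+t\|a\|_\infty\},
$$
$$
p_\ell=P\{H(|K_\ell|,\xi)>2t\},\qquad q_\ell=P\{S(|K_\ell|,\xi)>2t\}.
$$
Neither $S$ nor $H$ changes when $A$ is replaced by its convex hull. Lemma \ref{lmm:fold} with $u(a)=t\|a\|_\infty$ gives
\begin{equation}\label{eq:tail}
P\{H(|A|,\xi)>2t\}\le P\{H(A,\xi)>2t\}.
\end{equation}
A union bound gives $P\{H(K_0,\xi)>2t\}\le P\{S(K_0,\xi)>t\}\le2d\delta$, and so $p_0\le2d\delta$.

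First we show that $p_{\ell+1}\le2d\delta+p_\ell+q_\ell$. Each $y\in K_{\ell+1}$ can be written as $\alpha z+\beta a-\gamma b$, where $z\in K_0$, the vectors $a,b$ lie in $\conv|K_\ell|$, and $(\alpha,\beta,\gamma)$ is a probability vector. Let $K'$ consist of those $y$ that have such a representation with $\beta\|a\|_\infty\ge\gamma\|b\|_\infty$. At least one of $y$ and $-y$ lies in $K'$, so $|K'|=|K_{\ell+1}|$. For $y\in K'$, nonnegativity of $a$ and $b$ gives $\|y\|_\infty\le\alpha\|z\|_\infty+\beta\|a\|_\infty$. Hence
$$
H(K',\xi)\le\max\{H(K_0,\xi),\ H(|K_\ell|,\xi),\ S(|K_\ell|,-\xi)\},
$$
and the claim follows from \eqref{eq:tail} with $A=K'$ and a union bound.

Next we show that $p_\ell\le1/2$ implies $q_\ell\le\delta$. By isoperimetry, with probability at least $1-\delta$ there is a point $\xi'$ with $\|\xi-\xi'\|_2\le t/\sqrt n$ and $H(|K_\ell|,\xi')\le2t$. In that event every $a\in|K_\ell|$ satisfies
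$$
\xi\cdot a\le\xi'\cdot a+t\|a\|_2/\sqrt n\le\xi'\cdot a+t\|a\|_\infty\le2t.
$$

By induction, $p_\ell\le(\ell+1)(2d+1)\delta\le1/2$ and $q_\ell\le\delta$ for all $\ell\le L-1$. Therefore
$$
P\{S(K_L,\xi)>2t\}\le2d\delta+2q_{L-1}\le(d+1)e^{-t^2/2}\qquad\text{for all }t\ge\tau.
$$
Integrating, and using $\tau^2\ge2\log3>4/3$, we get
$$
E\,S(K_L,\xi)\le2\tau+\frac{2(d+1)}{\tau}\,e^{-\tau^2/2}\le2\tau+\frac4{3\tau}\le3\tau.
$$
Multiplying by $\sqrt n$ gives the Gaussian bound. A standard normal is a random sign times an independent magnitude of mean $\sqrt{2/\pi}$. So by Jensen's inequality the Rademacher complexity is at most $3\sqrt{\pi/2}\,\tau\sqrt n\le4\tau\sqrt n$. The proof of Theorem \ref{thm:risk} now applies with $4\tau$ in place of $\kappa$.
\end{proof}

\end{document}
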